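\documentclass[letterpaper]{article}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\def\q{\mathbf{q}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sign}{sign}

\title{Cycles as Ties: A Complexity Classification of Monotone Pairwise Scoring Methods for Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pairwise scoring method ranks $n$ alternatives strictly so as to maximize a sum of scores, one for each pairwise vote, where the score of a vote depends on the positions of its two alternatives. Borda's method and Kemeny's method are examples. We show that the complexity of such a method is governed by how close it comes to treating cycles of votes as ties. Let $\kappa$ be the least number of positions that must be set aside so that every cycle on the other positions is a tie. An optimal ranking can be found with $n^{\kappa+O(1)}$ operations. Our main theorem is a converse for every integer score matrix with distinct row sums, and hence for every monotone method: with vote counts written in binary, the method encodes the independent set problem on $\Omega(\kappa^{1/54})$ nodes. It follows that a monotone method that ignores unanimous winners and losers is either a linear assignment problem or NP-hard. If the method also scores votes by their margins, it is either Borda's method or NP-hard. In particular, the hinge loss, whose minimization is dual to the maximum circulation problem, is NP-hard to minimize over strict rankings.
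\end{abstract}

\section{Introduction}

Committees, sports leagues, search engines, and statisticians all face the task of turning conflicting pairwise comparisons into a single ranking. A common approach is to measure the agreement between a ranking and each vote, and then to select a ranking with the greatest total agreement. The two classical methods of this kind behave very differently. Borda's method amounts to sorting, while the method of \citet{kemeny} is NP-hard \citep{btt}. Which other measures of agreement lead to a method that can be computed?

\citet{agho} propose a normative principle for aggregation: a cycle of votes should be regarded as a tie. They remove a maximum circulation from the graph of votes, obtain a unique partial order in polynomial time, and show that their problem is dual to a convex relaxation of Kemeny's. In this paper we show that a version of their principle is forced by computation. Within a large class of methods that return strict rankings, an efficient method has to treat cycles as ties on almost all positions.

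A \emph{pairwise scoring method} specifies, for each number $n$ of alternatives, a matrix $s$. A vote for $i$ over $j$ earns $s(a,b)$ points when $i$ is placed in position $a$ and $j$ in position $b$, and the method selects the rankings that earn the most points. Borda's method has $s(a,b)=b-a$. Kemeny's method awards one point when $a<b$. The class also contains methods that emphasize the top of the ranking, and methods that penalize an overruled vote according to the distance by which it is overruled. The log-likelihood of a ranking has this form whenever votes are independent and their probabilities depend only on the true positions of the two alternatives \citep[compare][]{crx}. A method is \emph{monotone} if no vote loses points when its winner moves up or its loser moves down, and every vote gains points when its winner overtakes its loser.

We say that cycles are ties on a set of positions if a cycle of votes placed there earns the same score however its alternatives are rearranged among the positions that they occupy. The \emph{cycle sensitivity} $\kappa$ is the least number of positions whose removal leaves such a set. It is $0$ for Borda's method and $n-2$ for Kemeny's. For monotone methods with efficiently computable integer scores, and with vote counts written in binary, we prove the following:

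\begin{enumerate}
\item An optimal ranking can be found with $n^{\kappa+O(1)}$ operations. Conversely, every instance of the independent set problem with at most $c\kappa^{1/54}$ nodes can be encoded in polynomial time, where $c>0$ is an absolute constant.
\item The method is NP-hard if $\kappa$ is at least a fixed positive power of $n$. It runs in quasi-polynomial time if $\kappa$ is polylogarithmic. Under the Exponential Time Hypothesis, it does not if $\kappa$ eventually exceeds every power of $\log n$.
\item If the method ignores unanimous winners and losers, then either it is a linear assignment problem or it is NP-hard. Among such methods that score votes by their margins, every method other than Borda's is NP-hard, even when voters submit complete rankings.
\item Every monotone separation loss in the model of \citet{hl}, other than a linear one, is NP-hard to minimize over strict rankings. This includes the hinge loss that is dual to the maximum circulation problem.
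\end{enumerate}

The converse in the first item is the main result. It assumes no formula for the scores and no relation between the matrices for different $n$. It uses monotonicity only to ensure that the row sums of $s$ are distinct, and it fails if that condition is dropped.

The closest result in social choice is the impracticality theorem of \citet{btt}, which states that a neutral, consistent, Condorcet ranking method is NP-hard. Its proof relies on the theorem of \citet{yl} that Kemeny's is the only such method. Pairwise scoring methods are neutral and consistent, and our results require no Condorcet property of them. Hardness is also known for other particular objectives and procedures \citep[e.g.,][]{gjs,bbp}.

In the language of operations research, we study the quadratic assignment problem of \citet{kb} with one matrix prescribed and the other arbitrary. The literature on that problem identifies particular easy and hard families, including the sum matrices on which our upper bound rests \citep{bcrw,cdw}. We are not aware of an earlier hardness theorem for arbitrary prescribed matrices with distinct row sums. Classifications by distance from a trivial pattern are known for counting and finding unweighted subgraphs \citep{cm,jm}. Dichotomies are also known for valued constraint satisfaction over a fixed finite set of labels \citep{tz} and for costs that depend only on relative order \citep{bbs}. These do not cover our setting, in which the costs may change with $n$ and every position must be used exactly once.

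Section \ref{sec:prelim} gives the definitions and states the main theorem. Section \ref{sec:layouts} develops ways of using votes to restrict the set of optimal rankings. Section \ref{sec:proof} proves the main theorem. Section \ref{sec:borda} derives the consequences for Borda's method and the Hochbaum-Levin model.

\section{Background and Preliminaries}\label{sec:prelim}

\noindent\textbf{Vote graphs and scores.}
Let $V$ be a set of $n$ alternatives. A \emph{vote graph} $\q$ records the number $q_{ij}$ of votes for $i$ over $j$, written in binary. A \emph{ranking} is a bijection $\pi$ from $V$ to the positions $\{1,\dots,n\}$, where position 1 is best. A \emph{score matrix} assigns an integer $s(a,b)$ to each ordered pair of distinct positions. A ranking is \emph{optimal} if it maximizes the score
\[
\sum_{i\ne j} q_{ij}\,s(\pi(i),\pi(j)).
\]
Adding the same number to every $q_{ij}$ changes all scores equally. We may therefore use negative and rational vote counts in our constructions, and convert them to nonnegative integers at the end.

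A \emph{method} is a sequence of score matrices $s_n$ that can be computed in time polynomial in $n$. The \emph{row sum} of position $a$ is $u(a)=\sum_{b\neq a}s(a,b)$. A score matrix is \emph{monotone} if, for all $a<n$ and $b\notin\{a,a+1\}$,
\[
s(a,b)\ge s(a+1,b),\qquad s(b,a)\le s(b,a+1),\qquad s(a,a+1)>s(a+1,a).
\]
The row sums of a monotone matrix strictly decrease, and its column sums strictly increase.

\medskip
\noindent\textbf{Additivity and interaction.}
The matrix $s$ is \emph{additive} on a set $Z$ of positions if there are functions $\lambda,\mu$ with $s(a,b)=\lambda(a)+\mu(b)$ for all distinct $a,b\in Z$. For a function $h$ of two positions, let
\[
\delta_h(a,a';b,b')=h(a,b)-h(a',b)-h(a,b')+h(a',b').
\]
Two disjoint pairs $\{a,a'\}$ and $\{b,b'\}$ \emph{interact} if $\delta_s(a,a';b,b')\ne0$ or $\delta_s(b,b';a,a')\ne0$. The two \emph{differences} of the pair $\{a,a'\}$ are the functions $s(a,\cdot)-s(a',\cdot)$ and $s(\cdot,a)-s(\cdot,a')$. Thus two pairs interact exactly when a difference of one pair takes two distinct values on the other.

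\begin{observation}\label{obs:ties}
Cycles are ties on $Z$ if and only if $s$ is additive on $Z$.
\end{observation}
\begin{proof}
If $s$ is additive, then a cycle earns the sum of $\lambda+\mu$ over its positions. Conversely, suppose that cycles are ties. We may assume that $|Z|\ge3$. The cycles $a$-$b$-$b'$-$a'$-$a$ and $a$-$b'$-$b$-$a'$-$a$ have equal scores, and so do the two cycles on $\{a',b,b'\}$. Subtracting these equations gives $\delta_s(a,a';b,b')=0$. Hence $D(a,a')=s(a,b)-s(a',b)$ does not depend on $b\notin\{a,a'\}$. Comparing the two cycles on $\{a,a',a''\}$ gives $D(a,a')+D(a',a'')+D(a'',a)=0$. So $D(a,a')=\lambda(a)-\lambda(a')$ for some $\lambda$, and $s(a,b)-\lambda(a)$ depends only on $b$.
\end{proof}

\noindent\textbf{Cycle sensitivity.}
By Observation \ref{obs:ties}, the cycle sensitivity $\kappa(s)$ is the least size of a set $X$ of positions such that $s$ is additive outside $X$.

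\begin{observation}\label{obs:upper}
An optimal ranking can be found with $n^{\kappa(s)+O(1)}$ arithmetic operations.
\end{observation}
To see this, find a smallest $X$ by enumeration and try each way of filling its positions. The score is then a constant plus one term for each remaining alternative, and that term depends only on the position of the alternative. This is a linear assignment problem.

Our main theorem is the converse. We write $\ind(H)$ for the size of a largest independent set in an undirected graph $H$.

\begin{theorem}\label{thm:main}
There are a constant $C$ and a polynomial-time algorithm with the following property. Given a score matrix $s$ with distinct row sums and a graph $H$ on $k\ge2$ nodes, the algorithm returns either
\begin{enumerate}[(a)]
\item a set of at most $Ck^{54}$ positions outside of which $s$ is additive, or
\item a vote graph and numbers $c_0$ and $c_1>0$ such that the optimal score is $c_0+c_1\ind(H)$.
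\end{enumerate}
\end{theorem}

In case (b) we say that $H$ has been \emph{encoded}. Relabeling the positions does not affect the theorem. Throughout its proof we therefore assume that $u(1)>\dots>u(n)$, and we picture the positions from left to right.

\medskip
\noindent\textbf{Two facts about graphs.}
By Tur\'an's theorem, a graph with $N$ nodes and average degree $D$ has an independent set of size at least $N/(D+1)$, and a greedy algorithm finds one. The second fact is a standard use of dependent random choice \citep[see][]{aks}. A \emph{subdivided $k$-clique} is obtained from the complete graph on $k$ nodes by replacing each edge with a path of length two.

\begin{lemma}\label{lem:dense}
Let $d\ge1$. In a graph with $N\ge 6d^2k^3$ nodes and average degree at least $N/d$, a subdivided $k$-clique can be found in polynomial time.
\end{lemma}
\begin{proof}
Call two nodes a \emph{poor} pair if they have fewer than $k^2$ common neighbors, and let $p(v)$ count the poor pairs among the neighbors of $v$. Then $\sum_v p(v)\le k^2N^2/2$, so some node has $\deg(v)-p(v)/(dk^2)\ge N/(2d)$. On the neighbors of this node, the graph of poor pairs has average degree at most $2dk^2$. Tur\'an's theorem gives $N/(2d(2dk^2+1))\ge k$ neighbors with no poor pair among them. Take $k$ of them, and greedily join each two through an unused common neighbor.
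\end{proof}

\section{Restricting the Set of Optimal Rankings}\label{sec:layouts}

The difficulty in proving Theorem \ref{thm:main} is that votes refer to alternatives, whereas the structure of $s$ resides in positions. We cannot simply instruct an alternative to occupy a useful position. In this section we show how a limited amount of control can be built up one step at a time.

\subsection{Frozen Positions, Switches, and Potentials}

We construct a list $\q^1,\dots,\q^T$ of vote graphs whose scores are maximized lexicographically. Scale each to be integral, and let $M$ be an integer that exceeds the range of the scores of each. The lexicographic optima are then the optimal rankings of $\sum_t M^{T-t}\q^t$. Our lists have $O(n)$ members, each obtained directly from $s$ and $H$ by linear algebra or linear programming. The combined vote graph therefore has polynomial bit length.

A \emph{layout} divides the positions, and correspondingly the alternatives, into parts of three kinds:
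\begin{enumerate}
\item A \emph{frozen} position is occupied by one fixed alternative.
\item A \emph{switch} is a cyclic sequence $a_1,\dots,a_t$ of $t\ge2$ positions, with alternatives $i_1,\dots,i_t$. In state $+1$ each $i_h$ occupies $a_h$, and in state $-1$ each $i_h$ occupies $a_{h+1}$. The pairs $\{a_h,a_{h+1}\}$ are the \emph{links} of the switch.
\item The \emph{pool} consists of the remaining positions, on which the remaining alternatives may be arranged in any order.
\end{enumerate}
The layout is \emph{enforced} if the optimal rankings for the current list are exactly the rankings just described, with all parts chosen independently. The empty list enforces the layout in which the pool contains every position.

A \emph{potential} is a function on the pool that is a linear combination of the constant function, the row sum $u$, and the functions $s(p,\cdot)$ and $s(\cdot,p)$ for frozen positions $p$. One vote for $i$ over every other alternative earns $u(\pi(i))$. A vote between $i$ and the alternative frozen at $p$ earns $s(p,\pi(i))$ or $s(\pi(i),p)$. Thus, for every potential $\phi$ and every alternative $i$ in the pool, some vote graph earns $\phi(\pi(i))$ up to an additive constant.

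\begin{lemma}\label{lem:moves}
Each of the following operations turns an enforced layout into an enforced layout.
\begin{enumerate}[(i)]
\item Freeze a position that is the unique maximizer of a potential.
\item Make a switch from two positions at which some potential is larger than everywhere else in the pool.
\item Freeze the positions of a switch.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), append the objective $\phi(\pi(i))$ for one alternative $i$ in the pool. For (ii), append $\phi(\pi(i))+\phi(\pi(j))$ for two such alternatives. For (iii), append $u(\pi(i))$ for one alternative of the switch.
\end{proof}

Using the potentials $\pm u$, we can always freeze the first or last position of the pool, or make a switch from its first two or last two positions. In particular, any interval can be made the pool. Using $\phi\pm\epsilon u$ for small $\epsilon$, we can freeze the first or last maximizer of any potential $\phi$.

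\subsection{Encoding a Graph with Switches}

Two switches are adjacent in the \emph{interaction graph} of a layout if a link of one interacts with a link of the other.

\begin{lemma}\label{lem:encode}
If the interaction graph of an enforced layout contains a given $k$-clique or subdivided $k$-clique, then $H$ can be encoded.
\end{lemma}
\begin{proof}
Let $x_v\in\{\pm1\}$ be the state of switch $v$. For an alternative $i$ of this switch, $u(\pi(i))$ is a nonconstant affine function of $x_v$. Hence every linear function of the states is the score of a vote graph, up to a constant. Suppose that $i$ moves along the link $\{a,a'\}$ of switch $v$ and that $j$ moves along the link $\{b,b'\}$ of switch $v'$. A vote for $i$ over $j$ earns $\pm\frac14\delta_s(a,a';b,b')\,x_vx_{v'}$ plus an affine function. So we can also realize any multiple of $x_vx_{v'}$ for adjacent switches.

Identify the nodes of $H$ with the $k$ principal nodes of the clique, and let $y_v=(1+x_v)/2$. The maximum of
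\[
\sum_v y_v-2\sum_{vv'\in H}y_vy_{v'}
\]
is $\ind(H)$, and its only nonlinear terms are $-\frac12x_vx_{v'}$. If the clique is subdivided and $e$ is the switch between $v$ and $v'$, replace $-x_vx_{v'}$ by $x_e(x_v-x_{v'})-1$, whose maximum over $x_e$ is $-x_vx_{v'}$. Append this objective to the list. The optimal values of the earlier objectives can be read from any ranking of the layout, so $c_0$ and $c_1$ are known.
\end{proof}

\subsection{Finding Switches that Interact}

We next use the geometry of the potentials. A list of potentials that includes $u$ maps the positions of the pool to distinct points of a Euclidean space. Every affine function of these points is again a potential.

\begin{lemma}\label{lem:peel}
Let $\rho_1,\dots,\rho_L$ be nonconstant potentials that span a space of dimension less than $d$. Then we can make a switch $\{a,a'\}$ such that $\rho_i(a)\ne\rho_i(a')$ for at least $L/d$ indices $i$.
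\end{lemma}
\begin{proof}
Map the pool into $\mathbb{R}^d$ using $u$ and a basis of the span, and let $a$ be a vertex of the convex hull. Choose at most $d$ edges at $a$ whose directions span the affine hull. Each $\rho_i$ varies along one of these edges, so at least $L/d$ of them vary along the same edge. Let $a'$ be the point of the pool on this edge that is nearest to $a$. Take an affine function that is maximized exactly on the edge, and tilt it slightly toward $a$. It is then larger at $a$ and $a'$ than at all other points, and Lemma \ref{lem:moves}(ii) applies. A suitable pair can be found by solving one linear program for each pair of positions.
\end{proof}

Call a function \emph{$t$-robust} on the pool if it remains nonconstant after any $t$ positions are deleted.

\begin{lemma}\label{lem:robust}
Let $L=12d^2k^3$. Suppose that an enforced layout has $L+d$ switches of size two, each with a difference that is $2L$-robust on the pool. If these differences span a space of dimension less than $d$, then $H$ can be encoded.
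\end{lemma}
\begin{proof}
Freeze fewer than $d$ of the switches, chosen so that their differences form a basis of the span. All of the given differences are now potentials. Keep $L$ of the other switches, and apply Lemma \ref{lem:peel} to their differences $L$ times in succession. Robustness ensures that the differences remain nonconstant. Each new switch is adjacent to at least $L/d$ of the old ones. We obtain a graph on $2L$ switches with average degree at least $2L/(2d)$. Now apply Lemmas \ref{lem:dense} and \ref{lem:encode}.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

The proof has three stages. Each stage either encodes $H$ or deletes a bounded number of positions and simplifies the matrix on the rest.
\begin{enumerate}
\item We eliminate interactions between pairs of consecutive positions (Subsection \ref{sec:stage1}).
\item We make $s$ additive within each remaining interval (Subsection \ref{sec:stage2}).
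\item We make $s$ additive across the intervals (Subsection \ref{sec:stage3}).
\end{enumerate}
Every attempt to encode $H$ starts afresh from the empty list. The parameters are
\[
K=\binom k2,\qquad R=17K,\qquad N=192R^2k^3,\qquad m=300kN,\qquad d=8m,\qquad L=12d^2k^3 .
\]
Thus $N=O(k^7)$, $m$ and $d$ are $O(k^8)$, and $L=O(k^{19})$.

\subsection{Interactions Between Consecutive Positions}\label{sec:stage1}

A \emph{quartet} consists of two disjoint interacting pairs $\{x,x+1\}$ and $\{y,y+1\}$ with $x<y$. If there are many disjoint quartets but few other interactions, then switches of size two are of no use, and we need long switches that visit several quartets. We route them through special positions. A position of the pool is \emph{free} if its indicator function is a potential.

\begin{lemma}\label{lem:free}
Suppose that the pool of an enforced layout contains $K$ disjoint quartets and that the space of potentials has dimension at least $8K$. Then $H$ can be encoded.
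\end{lemma}
\begin{proof}
We first record a fact that is used again below:
\begin{equation}\label{eq:inj}
\text{freezing a position that is not free preserves the linear independence of potentials.}
\end{equation}
Indeed, a nonzero potential that vanishes on the rest of the pool is a multiple of the indicator of that position.

Let $T$ be the set of $4K$ positions in the quartets. As long as some position outside $T$ is not free and is the unique maximizer of a potential, freeze it. By \eqref{eq:inj}, the dimension remains at least $8K$. At the end, map the pool into Euclidean space using a basis of the potentials. A potential that vanishes at all vertices of the convex hull is zero, so there are at least $8K$ vertices. Each vertex is free or belongs to $T$. Hence there is a set $F$ of $4K$ free positions outside $T$.

Assign one quartet to each two nodes of $H$, and give one of its pairs to each of the two nodes. For each node, arrange the positions of its $k-1$ pairs in a cycle in which the two positions of each pair are consecutive. Then insert a different position of $F$ between each two consecutive positions. This uses all of $F$ and gives $k$ disjoint cycles.

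We give each alternative of the pool a list of permitted positions. There is one list for each link of a cycle, consisting of its two ends. There is also one list $\{a\}$ for each position $a$ of the pool that lies on no cycle. Thus a list $\Lambda$ consists of one position $a\notin F$ and at most one position of $F$. Define
\[
\phi_\Lambda(b)=
\begin{cases}
2u(a)u(b)-u(a)^2 & \text{if } b\notin F,\\
u(b)^2-\1[b\notin\Lambda] & \text{if } b\in F.
\end{cases}
\]
This is a potential, since it agrees with an affine function of $u$ except at free positions. Also $\phi_\Lambda(b)\le u(b)^2$, with equality exactly when $b\in\Lambda$. Append the sum of these potentials, each evaluated at the position of its own alternative. The sum of $u(b)^2$ over the pool is constant, so the optimal rankings are those that respect all lists. A cycle can be filled in exactly two such ways. The $k$ cycles therefore become switches.

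Finally, consider a quartet whose pairs $\{a,a'\}$ and $\{b,b'\}$ were separated by the free positions $\sigma$ and $\sigma'$. We have
\[
\delta_s(a,a';b,b')=\delta_s(a,\sigma;b,\sigma')+\delta_s(a,\sigma;\sigma',b')+\delta_s(\sigma,a';b,\sigma')+\delta_s(\sigma,a';\sigma',b'),
\]
and likewise with the two pairs exchanged. So the two switches are adjacent. The $k$ switches form a clique, and Lemma \ref{lem:encode} applies.
\end{proof}

\begin{lemma}\label{lem:stage1}
If there are $N$ disjoint quartets, then $H$ can be encoded.
\end{lemma}
\begin{proof}
Consider the graph of interactions among the $2N$ pairs of the quartets. Working from left to right, we can make all of these pairs into switches. If the average degree is at least $2N/(8R)$, then Lemmas \ref{lem:dense} and \ref{lem:encode} apply.

Otherwise the graph has fewer than $N^2/(4R)$ edges. Contract each quartet to a node. By Tur\'an's theorem, there are $R$ quartets such that no pair of one interacts with a pair of another. Write them as $\{x_i,x_i+1\}$, $\{y_i,y_i+1\}$ with $x_i<y_i$ and $x_1<\dots<x_R$.

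Start from the empty list and examine the positions $1,2,\dots,x_{16K}+1$ in order. If the current position is free, keep it in the pool. Otherwise freeze it. Freezing is permitted because kept positions remain free, so we may subtract large multiples of their indicators from $u$. The last $K$ quartets stay in the pool. By Lemma \ref{lem:free}, it suffices to show that the final space of potentials has dimension at least $8K$.

If at least $8K$ positions are kept, then their indicators show this. Otherwise there are at least $8K$ indices $i\le16K$ for which both $x_i$ and $x_i+1$ are frozen. For each of them, let $\rho_i$ be a difference of $\{x_i,x_i+1\}$ with $\rho_i(y_i)\ne\rho_i(y_i+1)$. Just after $x_i+1$ is frozen, $\rho_i$ is a potential and both $y_i$ and $y_i+1$ are in the pool. Every earlier $\rho_j$ takes equal values at these two positions. So $\rho_i$ is not in the span of the earlier ones. By induction and \eqref{eq:inj}, these potentials are linearly independent on the final pool.
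\end{proof}

\subsubsection{An Illustrative Example}\label{sec:example}

Let $s'(a,b)=1$ if $a$ is odd and $b=a+1$, and let $s'(a,b)=0$ otherwise. For distinct odd positions $a,a'<n$ we have $\delta_{s'}(a,a';a+1,a'+1)=2$, so $\kappa(s')\ge\lfloor n/4\rfloor$. Yet an optimal ranking is given by a maximum weight matching. Thus, unless $\mathrm{P}=\mathrm{NP}$, the condition on row sums cannot be removed from Theorem \ref{thm:main}.

Now add Borda scores to obtain the monotone matrix $s(a,b)=2(b-a)+s'(a,b)$. After position 1 is frozen, the potential $s(1,\cdot)+s(\cdot,1)$ is the indicator of position 2. Since position 2 is free, we can pass over it and freeze position 3, which makes position 4 free. Continuing through the first half of the positions produces about $n/4$ free positions, while the second half still contains many disjoint quartets. Lemma \ref{lem:free} shows that this method is NP-hard, although each of its two summands is easy.

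\subsection{A Single Interval}\label{sec:stage2}

Choose a maximal family of disjoint quartets greedily. By Lemma \ref{lem:stage1}, we may assume that the set $X_0$ of their positions has fewer than $4N$ elements. No quartet avoids $X_0$. By summing over consecutive pairs, we obtain
\begin{equation}\label{eq:sep}
\delta_s(a,a';b,b')=0\quad\text{whenever $[a,a']$ and $[b,b']$ are disjoint intervals that avoid $X_0$.}
\end{equation}
Kemeny's matrix satisfies \eqref{eq:sep} with $X_0$ empty, so further sources of hardness remain.

Let $[l,r]$ be a maximal interval that avoids $X_0$, and let $I=\{l+1,\dots,r-1\}$. Apply \eqref{eq:sep} to $\delta_s(l,a;b,r)$ when $a<b$ and to $\delta_s(a,r;l,b)$ when $a>b$. For distinct $a,b\in I$, this gives
\begin{equation}\label{eq:form}
s(a,b)=s(a,l)+s(r,b)-s(r,l)+\1[a<b]\,\bigl(f(a)+g(b)\bigr),
\end{equation}
where $f(a)=s(a,r)-s(a,l)+s(r,l)-s(l,r)$ and $g(b)=s(l,b)-s(r,b)$.

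\begin{lemma}\label{lem:stage2}
Either $H$ can be encoded, or we can delete at most $68k$ positions from $I$ so that $f(a)+g(b)=0$ for all remaining $a$ and $b$.
\end{lemma}
\begin{proof}
Make $I$ the pool. The functions $f$ and $g$ and the first three terms of \eqref{eq:form} are potentials. So are $w=f+g$ and $z=f-g$. Let $h(a,b)$ be the last term of \eqref{eq:form}, and define
\begin{align*}
h_+(a,b)&=h(a,b)+h(b,a)-g(a)-g(b)=z(\min\{a,b\}),\\
h_-(a,b)&=h(a,b)-h(b,a)-f(a)+f(b)=\sign(b-a)\,w(\max\{a,b\}).
\end{align*}
For alternatives $i,j$ in the pool, any multiple of $h_\pm(\pi(i),\pi(j))$ is the score of a vote graph, up to a constant. Moreover, two pairs interact whenever $\delta_{h_+}$ or $\delta_{h_-}$ is nonzero on them. We distinguish three cases.

\medskip
\noindent\emph{Case 1: $w$ takes the same nonzero value at $2k$ positions.}
Freeze the positions with a larger value of $w$, then those with a smaller value, and then any surplus positions. This leaves a pool of size $2k$ on which $h_-$ is a nonzero multiple of $\sign(b-a)$. We can therefore pose any instance of Kemeny's problem on $2k$ alternatives.

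We use the reduction of \citet{karp}. For each node $v$ of $H$, take two alternatives $v^-,v^+$ and one vote for $v^-$ over $v^+$. For each edge $vv'$, add $k+1$ votes for $v^+$ over $v'^-$ and $k+1$ votes for $v'^+$ over $v^-$. If a ranking respects all votes of the second kind, then the nodes whose own votes it overrules form a vertex cover. Conversely, deleting the single votes of a vertex cover leaves an acyclic graph. The least number of overruled votes is thus $k-\ind(H)$, and $H$ is encoded.

\medskip
\noindent\emph{Case 2: $w$ is nonzero at $64k$ or more positions, and Case 1 does not hold.}
Changing the signs of $w$ and $h_-$ if necessary, assume that $w>0$ at $32k$ or more positions, and freeze all other positions. Each value of $w$ now occurs fewer than $2k$ times. Choose a threshold that is exceeded at between $4k$ and $6k$ positions. Call these positions \emph{high} and the others \emph{low}. Split the pool into a left part and a right part, each with at least $2k$ high positions. One part has at least $13k$ low positions. We assume that it is the right part, since the other case is the mirror image.

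Let $\tau(a,b,c)=h_-(a,b)+h_-(b,c)+h_-(c,a)$. This function equals $w(b)$ when $a<b<c$. It is unchanged by rotating its arguments, and it changes sign when two of them are exchanged. Take three alternatives from the pool. First maximize $\tau$ of their positions, and then minimize the sum of $u$ over their positions. Let $p$ be the last maximizer of $w$ among the positions of the pool other than its two ends. The three alternatives must occupy $p$, the predecessor of $p$ in the pool, and the last position of the pool. They may do so in any of three rotations.

As vectors indexed by the rotations, the values of $u$ at the three alternatives are the cyclic shifts of a nonconstant vector. Together with the constants, these vectors span $\mathbb{R}^3$. One more objective can therefore exclude exactly one rotation. The result is a switch of size three, any two of whose positions form a link.

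Repeat the following round while the pool has a high position other than its first. If the last position is high, freeze it. Otherwise make a switch as above. Each round removes a high position and at most two low ones. There are at most $6k$ rounds, so the last position always lies in the right part. At least $2k-1$ high positions of the left part are placed in switches, with at most two in each. Hence $k$ of the switches have a link $\{a,e\}$ in which $a$ is high and on the left, while $e$ is low and on the right. For two such links with $e'<e$,
\[
\delta_{h_-}(a,e;a',e')=\tau(a,a',e)-\tau(a,e',e)=\pm w(\max\{a,a'\})-w(e')\neq0 .
\]
These switches form a $k$-clique, and Lemma \ref{lem:encode} applies.

\medskip
\noindent\emph{Case 3: $z$ is $4k$-robust on $I$.}
Divide $I$ into two classes according to whether $z$ exceeds its $2k$-th smallest value. By robustness, each class has at least $2k$ positions. Let the left part be the shortest initial segment that contains $k$ positions of one class. The right part then contains at least $k$ positions of the other class. Changing the signs of $z$ and $h_+$ if necessary, assume that the former class has the larger values. Call it high and call the other class low.

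Repeat the following round until $k$ switches have been made. Let $e$ be the last position of the pool, and let $a$ be the last maximizer of $z$. If $e$ is high, freeze it. If $e$ is low and $a$ is in the right part, freeze $a$. Otherwise take two alternatives, maximize $h_+$ of their positions, and then minimize the sum of $u$ over their positions. This makes $\{a,e\}$ a switch. Only high positions of the right part are ever frozen, so the process does produce $k$ switches. For two of them with $e'<e$,
\[
\delta_{h_+}(a,e;a',e')=z(e')-z(\max\{a,a'\})\ne0,
\]
and Lemma \ref{lem:encode} applies again.

\medskip
If none of the cases holds, then we can delete at most $64k+4k$ positions so that $w=0$ and $z$ is constant on the rest. There $f=z/2$ and $g=-z/2$, which proves the lemma.
\end{proof}

\subsection{Combining the Intervals}\label{sec:stage3}

There are at most $4N$ maximal intervals that avoid $X_0$. Apply Lemma \ref{lem:stage2} to each, and assume that $H$ has not been encoded. Let $X_1$ consist of $X_0$, the ends of the intervals, and the deleted positions. Then $|X_1|\le4N+4N(68k+2)<m$. Call the maximal intervals that avoid $X_1$ \emph{blocks}. There are at most $m$ of them.

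It is convenient to give $s$ a diagonal, which affects neither scores nor potentials. For $a$ in a block, define $s(a,a)$ by the first three terms of \eqref{eq:form}. For $a\in X_1$, let $s(a,a)=0$. By \eqref{eq:sep} and Lemma \ref{lem:stage2},
\begin{equation}\label{eq:block}
\text{both differences of a pair within one block are constant on every block.}
\end{equation}
The row space of $s$ is therefore spanned by one row from each block, the indicators of the blocks, the rows of $X_1$, and the indicators of the positions of $X_1$. The same holds for columns. Hence the differences of all pairs span a space of dimension less than $8m=d$. To apply Lemma \ref{lem:robust}, it only remains to find switches with robust differences.

Call a block \emph{long} if it has more than $2L$ positions. Let $W$ be the union of the long blocks. At most $j=m+2Lm$ positions lie outside $W$. Call a pair $\{x,x+1\}$ within a long block \emph{active} if one of its differences is nonconstant on $W$.

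\begin{lemma}\label{lem:active}
If some long block contains $8(L+d)$ active pairs, then $H$ can be encoded.
\end{lemma}
\begin{proof}
Let $B$ be this block. By \eqref{eq:block}, each active pair in $B$ has a difference whose value on $B$ is not its value on some other long block. By symmetry, assume that this other block lies to the right of $B$ for at least half of the pairs. Among these pairs, choose $2(L+d)$ that are disjoint. Working from the left, make the first $L+d$ of them into switches, and leave all later positions in the pool. The pool contains more than $2L$ positions of $B$ and all long blocks to the right of $B$. So each switch has a $2L$-robust difference, and Lemma \ref{lem:robust} applies.
\end{proof}

Otherwise, cut the long blocks at their active pairs. This produces at most $8m(L+d)$ intervals, which we call \emph{plateaus}. Two rows from the same plateau differ by a constant on $W$, and so do two columns. Equivalently,
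\begin{equation}\label{eq:plateau}
\text{both differences of any pair in $W$ are constant on every plateau.}
\end{equation}
Call a plateau \emph{large} if it has at least $t=2j+4L+2d+2$ positions.

\begin{lemma}\label{lem:plateau}
If $s$ is not additive on the union of the large plateaus, then $H$ can be encoded.
\end{lemma}
\begin{proof}
In this proof, additivity is required on the diagonal as well. List the large plateaus from left to right. Choose a minimal run $P_1,\dots,P_h$ in this list such that $s$ is not additive on its union $Q$. By \eqref{eq:block}, $h\ge2$. Let $a$ be the first position of $P_1$, and let $a'$ be the last position of $P_h$.

Suppose that both differences of $\{a,a'\}$ were constant on $Q$. Then every row and column from $P_h$ would agree on $Q$, up to a constant, with the row or column of $a$. Since $s$ is additive on $Q\setminus P_h$, it would be additive on $Q$. Hence some difference $\rho$ of $\{a,a'\}$ is nonconstant on $Q$. By \eqref{eq:plateau}, it takes distinct values on two plateaus of the run.

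Make $\{a+1,\dots,a'-1\}$ the pool, so that $\rho$ is a potential. Apply Lemma \ref{lem:peel} to the single potential $\rho$ a total of $j+L+d$ times. Each plateau of the run keeps at least $t-1-2(j+L+d)=2L+1$ positions in the pool, so $\rho$ stays nonconstant throughout. At least $L+d$ of the resulting switches lie in $W$.

Each of these switches interacts with $\{a,a'\}$, so one of its differences takes distinct values at $a$ and $a'$. By \eqref{eq:plateau}, that difference takes distinct constant values on $P_1$ and $P_h$. It is therefore $2L$-robust on the pool, and Lemma \ref{lem:robust} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If none of Lemmas \ref{lem:stage1}--\ref{lem:plateau} encodes $H$, then $s$ is additive on the union of the large plateaus. The number of other positions is at most $j+8m(L+d)t$. Each of $j$, $8m(L+d)$, and $t$ is $O(k^{27})$, so this number is $O(k^{54})$. All of the constructions use only greedy choices, sorting, linear algebra, and linear programming, and so they take polynomial time.
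\end{proof}

\section{Borda's Method and the Hochbaum-Levin Model}\label{sec:borda}

We first apply Theorem \ref{thm:main} to methods whose matrices for different $n$ may be unrelated.

\begin{corollary}\label{cor:growth}
Consider a method whose matrices $s_n$ have distinct row sums, and let $\kappa_n=\kappa(s_n)$.
\begin{enumerate}
\item An optimal ranking can be found in polynomial time if $\kappa_n$ is bounded, and in quasi-polynomial time if $\kappa_n\le(\log n)^{O(1)}$.
\item If $\kappa_n$ eventually exceeds every power of $\log n$, then there is no quasi-polynomial algorithm unless the Exponential Time Hypothesis fails.
\item If $\kappa_n\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then finding an optimal ranking is NP-hard.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement is Observation \ref{obs:upper}. For the third, apply Theorem \ref{thm:main} with $n$ a polynomial in $k$ for which $\kappa_n>Ck^{54}$. For the second, suppose that there is an algorithm with running time $2^{(\log \ell)^c}$ on inputs of length $\ell$, where $c\geq1$. Take $n=2^{\lceil k^{1/(2c)}\rceil}$. Then $\kappa_n>Ck^{54}$ for large $k$, so the independent set problem can be solved in time $2^{O(\sqrt k)}$. This contradicts the Exponential Time Hypothesis \citep{ipz}.
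\end{proof}

A weak normative requirement removes all intermediate cases. Suppose that we add an alternative that receives $M$ votes over each old alternative and no votes against it. A method \emph{ignores unanimous winners} if, for every vote graph and all large $M$, the new optimal rankings are exactly the old ones with the new alternative placed first. Ignoring unanimous losers is defined in the same way. We also say that a method \emph{scores by margins} if $s_n(b,a)=-s_n(a,b)$, so that scores depend only on the numbers $q_{ij}-q_{ji}$. Borda's method has all of these properties, and so does Kemeny's when it is written as $s(a,b)=\sign(b-a)$.

\begin{theorem}\label{thm:dichotomy}
Consider a monotone method that ignores unanimous winners and losers. Either cycles are ties on all positions for every $n$, in which case the method is a linear assignment problem, or finding an optimal ranking is NP-hard.

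If the method also scores by margins, then in the first case it is Borda's method. In the second case it is NP-hard even when the input consists of complete rankings with multiplicities written in binary.
\end{theorem}
\begin{proof}
Suppose that some $s_h$ is not additive. The orthogonal complement of the additive matrices consists of the matrices whose row and column sums are zero. So there is a signed vote graph $\q$ on $h$ alternatives with zero row and column sums for which some ranking has a nonzero score. The average score over all rankings is zero. Hence not every ranking is optimal for $\q$.

Take any $h$ consecutive positions among $1,\dots,n$. By adding unanimous winners and losers to $\q$ one at a time, we obtain a vote graph whose optimal rankings place the original alternatives in these positions, in an order that is optimal for $\q$. The added votes treat all of the original alternatives alike. If $s_n$ were additive on these $h$ positions, then all orders of the original alternatives would have the same score, and all would be optimal. This is a contradiction. Therefore $\kappa(s_n)\ge\lfloor n/h\rfloor$, and Corollary \ref{cor:growth} gives NP-hardness.

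Now suppose that the method scores by margins. An additive matrix then has the form $s(a,b)=\gamma(a)-\gamma(b)$, and $\gamma$ is strictly decreasing by monotonicity. The score of $\pi$ is $\sum_i\gamma(\pi(i))\sum_j(q_{ij}-q_{ji})$. The optimal rankings sort the alternatives by their net votes, which is Borda's method. For the last statement, we use the construction of \citet{mcgarvey}. Replace a vote for $i$ over $j$ by the two complete rankings $i,j,v_1,\dots,v_{n-2}$ and $v_{n-2},\dots,v_1,i,j$. This doubles every margin.
\end{proof}

In the separation model of \citet{hl}, each alternative receives a value $y(i)$, and a vote for $i$ over $j$ incurs a loss $\psi(y(i)-y(j))$. When values may be repeated, convex losses can be minimized efficiently by network flow techniques. The hinge loss $\psi(t)=\max\{1-t,0\}$ gives the dual of the maximum circulation problem \citep{gupte,agho}. To obtain a strict ranking, one may instead require the values to be $1,\dots,n$ in some order.

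\begin{corollary}\label{cor:hl}
Let $\psi$ be a nonincreasing rational-valued function on the nonzero integers, with $\psi(1)<\psi(-1)$, such that $\psi(t)$ is computable in time polynomial in $|t|$. If $\psi$ is affine, then minimizing the total loss over strict rankings is Borda's method. For every other such $\psi$, including the hinge loss, the problem is NP-hard.
\end{corollary}
\begin{proof}
Up to scaling, the score matrix is $s(a,b)=-\psi(b-a)$, which is monotone. For large $M$, a unanimous winner must take the position with the largest row sum, which is the first. Similarly, a unanimous loser must take the last position. The remaining scores are invariant under a shift of positions. So Theorem \ref{thm:dichotomy} applies.

If $\psi$ is affine, then the method is Borda's. Conversely, suppose that every $s_n$ is additive. Rows $a$ and $a+1$ then differ by a constant. Letting $n$ grow with $a$ in the middle shows that $\psi(t)-\psi(t-1)$ has the same value $c$ for all $t\notin\{0,1\}$. Rows $a$ and $a+2$ also differ by a constant, and column $a+1$ gives $\psi(1)-\psi(-1)=2c$. Hence $\psi$ is affine.
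\end{proof}

The efficiency of the maximum circulation approach thus depends on allowing ties in the outcome as well as on convexity.

\section{Conclusion}

Treating cycles of votes as ties was proposed as a principle of fairness. We have shown that, for monotone pairwise scoring methods that return strict rankings, it also marks the boundary of efficient computation. Under the Exponential Time Hypothesis, an efficient method of this kind cannot be sensitive to cycles on a number of positions that outgrows every power of $\log n$. Among those that ignore unanimous winners and losers and score by margins, only Borda's method avoids NP-hardness.

Several questions remain. Our reductions use vote counts that may be exponentially large, and we do not know whether polynomially many voters always suffice. The exponent $54$ is unlikely to be sharp. For general sequences of matrices, we have not determined which methods run in polynomial time when $\kappa$ is unbounded but polylogarithmic. We have also taken the scoring form as given, rather than deriving it from neutrality and consistency. Finally, Corollary \ref{cor:hl} suggests extending the classification to methods that may return ties and whose scores may depend on the sizes of the tied groups. That class contains the dual of the maximum circulation problem, and it is a natural place to look for further efficient methods.

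\end{document}
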